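# Grokking and Compression Can Lag Neural Collapse by a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gradient descent with step size $\eta$ and weight decay $\lambda$, neural collapse on the training set takes about $1/(\eta\lambda)$ steps. Sakamoto and Sato proposed that this time scale also accounts for grokking and for the compression phase of the information bottleneck. We show that it bounds neither, even after any fixed number of exponentiations. For every $k$ we construct a classification task, a three-layer ReLU network and an open set of initializations, all independent of $\eta$ and $\lambda$. The training representations collapse on the predicted schedule. The test error nevertheless stays near $1/2$, and the redundant information stays large, until $\eta\lambda\tau$ reaches a tower of $k$ exponentials in $\Theta(1/\lambda)$, where $\tau$ counts steps. Within $O(1/(\eta\lambda))$ further steps the network generalizes perfectly and compresses, and it remains in that state. The delay comes from a chain of nearly extinct neurons, each of which exponentiates the waiting time of its predecessor.

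## 1 Introduction

A network can keep changing long after it has fitted its training set. Its test accuracy may rise abruptly, which is called *grokking* (Power et al., 2022). Its representation may shed information about the input, which is the *compression phase* of the information bottleneck (IB) (Shwartz-Ziv & Tishby, 2017). Its training representations may contract to their class means, which is *neural collapse* (Papyan et al., 2020).

Sakamoto & Sato (2025) connect the three. They bound the test error and the redundant information in terms of the population within-class variance, and they compare this variance with its empirical version, RNC1. Building on Jacot et al. (2025), they prove that RNC1 becomes small within $O(1/(\eta\lambda))$ steps, up to a logarithm. They interpret this as the time scale of grokking and compression.

Their timing theorem concerns only the training set. The natural improvement would say that a run which eventually groks does so on the same time scale, or at least within a time polynomial in $1/\lambda$. We show that no such improvement is possible for ReLU networks.

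- **Grokking.** For every $k\ge0$ there is a fixed problem on which collapse occurs on schedule, while the grokking step $T$ satisfies $\eta\lambda T=\exp_k(\Theta(1/\lambda))$ (Theorem 3.1).
- **Compression.** The population within-class variance and the redundant information stay bounded below until the same step $T$, and then fall (Theorems 3.1 and 3.3).
- **Mechanism.** Within-class differences in the residual, far below the resolution of the collapse guarantee, can keep time and switch ReLU gates (Proposition 4.1).

**Notation.** We use the two-layer linear head and the loss of Sakamoto & Sato (2025, Section 4.2), with two classes and $\sigma(z)=\max\{z,0\}$:

$$g(x)=W_2\sigma(W_1x),\qquad f(x)=W_3g(x),\qquad \widehat{\mathcal L}_\lambda(\theta)=\frac12\sum_{i\in S}\|f(x_i)-\mathbf y_i\|^2+\frac\lambda2\|\theta\|^2 .$$

The labels $\mathbf y_i$ are one-hot and the hidden widths are $d_1,d_2$. All layers are trained by $\theta(\tau+1)=\theta(\tau)-\eta\nabla\widehat{\mathcal L}_\lambda(\theta(\tau))$, with $\sigma'(0)=0$. The training set $S$ consists of the *distinct* examples among $N$ i.i.d. draws.

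Let $\mathcal X$ be the input domain, $B_g=\sup_{x\in\mathcal X}\|g(x)\|$ and $\tilde g=g/B_g$. The population within-class variance is $\mathrm{Var}=\mathbb E\|\tilde g(X)-\mathbb E[\tilde g(X)\mid Y]\|^2$, and $\mathrm{RNC1}$ is the same quantity under the uniform distribution on $S$. The test error is $\mathrm{err}$. Finally, $\exp_0(z)=z$ and $\exp_{k+1}(z)=e^{\exp_k(z)}$.

## 2 Related Work

**Grokking.** Liu et al. (2023) predicted a delay proportional to $1/\lambda$. Lyu et al. (2024) proved a kernel-to-rich transition on this scale, up to a logarithm. Boursier et al. (2025) showed that the dynamics at times of order $1/\lambda$ minimize the norm along the interpolation manifold. Xu et al. (2026) proved end-to-end grokking in ridge regression, with a delay of order at least $1/(\eta\lambda)$. The same scale appears in Truong et al. (2026), Pracher et al. (2026) and Kim (2026a,b). We know of no earlier fixed problem with a proven grokking delay that is superpolynomial in $1/\lambda$.

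**Information Bottleneck.** Saxe et al. (2018) showed that a compression phase need not occur. Goldfeld et al. (2019) related compression to clustering in noisy networks, and Adilova et al. (2026) distinguished geometric from informational compression. In our example compression does occur, long after the training set has clustered.

**Neural Collapse.** Hui et al. (2022) emphasized the difference between collapse on training data and on test data. Han et al. (2025) observed collapse before generalization in grokking experiments. Sakamoto and Sato attribute that observation to a metric that also measures class separation. Our separation holds for their own metric.

**Slow Gradient Descent.** Gradient descent can need time exponential in the dimension (Du et al., 2017), the depth (Shamir, 2019) or the number of saddles (Zuo, 2020). We borrow from Du et al. the idea that time spent at one stage shrinks a coordinate needed at the next. Their stages multiply the waiting time by a constant, whereas ours exponentiate it.

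## 3 Emergent Behavior Long After Collapse

### 3.1 Grokking

**Theorem 3.1 (Tower-size grokking delay).** *Fix $k\ge0$, $d_2\ge2$ and $\delta\in(0,1/10)$. There are a finitely supported two-class distribution, an integer $N$, and constants $c,C,\eta_0,\lambda_0>0$ such that the following holds for $d_1=N$.*

*With probability at least $1-\delta$ over $S$, there is a nonempty open set $U$ of parameters such that every run with $\theta(0)\in U$, $0<\eta\le\eta_0$ and $0<\lambda\le\lambda_0$ has a step $T$ with*

$$\exp_k(c/\lambda)\ \le\ \eta\lambda T\ \le\ \exp_k(C/\lambda)$$

*and the following properties.*

1. *(Fitting and collapse.) For all $\tau\ge C\eta^{-1}\log(1/\lambda)$,*
$$\widehat{\mathcal L}_\lambda(\theta(\tau))\le C\lambda,\qquad \mathrm{RNC1}(\tau)\le C(\lambda^2+e^{-\eta\lambda\tau}).$$
2. *(Plateau.) For all $\tau<T$, $\ \mathrm{err}(\tau)\ge\frac12-\delta$ and $\mathrm{Var}(\tau)\ge\frac17$.*
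3. *(Grokking.) For all $\tau\ge T+C/(\eta\lambda)$, $\ \mathrm{err}(\tau)=0$ and $\mathrm{Var}(\tau)\le\delta$.*

All proofs are in Appendix B. Part 1 gives the fitting and collapse time scales of Sakamoto & Sato (2025, Theorem 4.3). Already $k=0$ gives $T=\Theta(1/(\eta\lambda^2))$, and $k=1$ gives $T=e^{\Theta(1/\lambda)}/\eta$. Since $U$ is open, this behavior has positive probability, independent of $\eta$ and $\lambda$, under any nondegenerate Gaussian initialization.

Taking $k=m+1$ gives the following.

**Corollary 3.2.** *There is no $m$ such that, for all small $\eta$ and $\lambda$, every run that eventually attains zero test error does so within $\exp_m(C/\lambda)/\eta$ steps. This holds even if $C$ and the meaning of "small" may depend on the data, the widths and the initialization.*

### 3.2 IB Dynamics

Let $Z$ be the noisy representation, with conditional law $N(g(X),\varsigma^2B_g^2I)$ given $X$. The redundant information is $I(Z;X)-I(Z;Y)=I(Z;X\mid Y)$, measured in nats. Sakamoto & Sato (2025, Theorem 3.4) prove

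$$I(Z;X\mid Y)\le \mathrm{Var}/(2\varsigma^2).\tag{1}$$

**Theorem 3.3 (Tower-size compression delay).** *In the runs of Theorem 3.1, for every $0<\varsigma\le1/10$,*

$$I(Z;X\mid Y)\ge0.45\quad\text{for }\tau<T,\qquad I(Z;X\mid Y)\le\frac{\delta}{2\varsigma^2}\quad\text{for }\tau\ge T+\frac C{\eta\lambda}.$$

For a given noise level, the second bound can be made arbitrarily small through the choice of $\delta$.

**Remark 3.4 (Scope).** These are worst-case results in exact arithmetic. The inputs satisfy exact identities, and repeated draws are removed so that the loss preserves them. The set $U$ is small, depends on $S$, and lies near an interpolating network. On the plateau, the misclassified inputs have nearly zero features and tiny negative margins. Our activation is the ReLU of Sakamoto and Sato's experiments. Their Theorem 4.3 assumes a smooth activation, so we prove part 1 directly and make no claim about the smooth case.

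## 4 Evolution of the Hidden Neurons

### 4.1 Data and Neurons

The construction uses large constants $Q,P,\Lambda$ and a small constant $\epsilon$.

**Base points.** Class 1 contains *clock points* $x_{s,1},\dots,x_{s,6}$ for $0\le s\le k$, and a point $x_\circ$. Class 2 is a single point $x_\bullet$. These *base points* form the *blocks*

$$B_s=\{(s,1),\dots,(s,4)\},\qquad B_s'=\{(s,5),(s,6)\},\qquad\{\circ\},\qquad\{\bullet\}.$$

Write $\gamma_i=\|x_i\|^2$ and $n_B=(\sum_{i\in B}1/\gamma_i)^{1/2}$. Set $\gamma_i=1$ on $B_s$ and $\gamma_i=2$ on $B'_s$, except that $\gamma_{0,3}=\gamma_{0,4}=1+\epsilon$. Choose $\gamma_\circ$ so that $n_\circ=(Q+1)n_{B_k}$. Choose $\gamma_\bullet$ so that $n_\bullet$ is the sum of $n_B$ over the blocks of class 1.

**Noisy points.** Class 1 also contains the points $x_\star+\nu e_l$ for $l\in[P]$, where $\nu^2=2N\Lambda^2/Q$. The vectors $e_0,\dots,e_P$ are orthonormal and orthogonal to the base points. The vector $x_\star$ is $\Lambda e_0$ plus a combination of base points.

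The noisy points share probability $1/2$ equally, the base points of class 1 share probability $1/4$ equally, and $x_\bullet$ has probability $1/4$. Let $H$ be the set of noisy points in $S$. The other noisy points are *unseen*.

**Neurons.** The *active set* of a first-layer neuron is the set of training points on which its preactivation is positive. The intended active sets are as follows.

| Neuron | Initial active set | Acquired later |
|---|---|---|
| generalizer $\mathsf G$, the main neuron of $B_k$ | $B_k$ | $H$ |
| memorizer $\mathsf M$, the main neuron of $\{\circ\}$ | $\{\circ\}\cup H$ | |
| main neuron of any other block | that block | |
| timer $\mathsf T_s$, $0\le s\le k$ | $(s,2),(s,3),(s,5)$ | |
| relay $\mathsf R_s$, $1\le s\le k$ | $(s-1,1),(s-1,3),(s,2)$ | $(s,1)$ |
| idle neurons (all others) | none | |

A relay or $\mathsf G$ *fires* when it first acquires a point, and is *waiting* before that. A neuron's *final set* is the union of its last two columns.

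**Inner products.** For $1\le s\le k$, set

$$\begin{gathered}\langle x_{s,1},x_{s-1,3}\rangle=-\langle x_{s,2},x_{s-1,3}\rangle=\epsilon\gamma_{s-1,3},\qquad \langle x_{s,1},x_{s-1,1}\rangle=-\langle x_{s,2},x_{s-1,1}\rangle=-\epsilon,\\ \langle x_\star,x_{k,3}\rangle=\epsilon\gamma_{k,3},\qquad\langle x_\star,x_{k,1}\rangle=-\epsilon,\qquad\langle x_\star,x_\circ\rangle=-Q\gamma_\circ .\end{gathered}\tag{2}$$

Call two points *adjacent* if some final set contains both, with $x_\star$ standing for $H$. Among the base points and $x_\star$, every other adjacent pair is orthogonal, and every non-adjacent pair has inner product $-5\epsilon$.

For small $\epsilon$ the Gram matrix of the base points is positive definite. Hence these vectors exist, the base points and $x_\star-\Lambda e_0$ do not depend on $\Lambda$, and $\mathcal X$ is linearly independent.

### 4.2 Timer Dynamics

Let $\tau_1=O(\eta^{-1}\log(1/\lambda))$ be the end of the fitting phase. Define the *slow time* $t=t_0+\eta\lambda(\tau-\tau_1)$, where $t_0$ is a large constant. Let $T$ be the step at which $\mathsf G$ fires. The next two statements concern the initializations of Appendix B.2.

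**Proposition 4.1 (Time scales of firing).** *The neurons $\mathsf R_1,\dots,\mathsf R_k,\mathsf G$ fire in this order, at slow times $t_1,\dots,t_{k+1}$ satisfying*

$$t_1=\Theta(1/\lambda),\qquad \log t_{s+1}=\Theta(t_s).$$

**Proposition 4.2 (Final transition).** *For all $\tau\ge T+C/(\eta\lambda)$, every $x\in\mathcal X$ with label $\mathbf y$ satisfies $\|f(x)-\mathbf y\|\le10/Q$.*

**Remark 4.3 (Informal summary of the mechanism).** Measure the mass of a neuron by its squared norm, suitably normalized.

*Timers.* The residual offsets a timer's weight decay exactly, to first order. Its mass therefore decays only like $1/(3t)$.

*Relays.* A waiting relay decays exponentially, so $\mathsf R_s$ has mass $e^{-\Theta(t_s)}$ when it fires. It then becomes a timer itself, and its mass approaches the curve $1/(2t)$ from below. The next neuron in the chain reads a difference of two residuals in $B_s$, whose sign tells whether $\mathsf R_s$ outweighs $\mathsf T_s$. That happens only at $t=e^{\Theta(t_s)}$.

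*First and last stages.* In $B_0$, unequal norms leave a within-class variability of order $\lambda$, which takes the place of a relay. The memorizer fits $H$ through the noise coordinates and is silent on unseen points. When $\mathsf G$ fires, it takes over and fits $H$ mostly through $x_\star$.

## 5 Conclusion

In our example the population within-class variance tracks both grokking and compression, as Sakamoto and Sato argue. The time at which it falls, however, has no elementary bound in terms of the collapse time. The scale $1/(\eta\lambda)$ bounds the duration of the transition but not its onset. RNC1 is $O(\lambda^2)$ long before, during and after the transition, so a small RNC1 does not certify that further training is useless.

It remains open whether such delays occur for a fixed analytic activation, and whether generic data exclude them.

## A Further Comparison with Related Work

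Theorem 4.1 of Sakamoto & Sato (2025) bounds the gap between population and empirical variance by a term involving the input norm and the spectral norms of the weights. That term exceeds one in our example, so there is no conflict.

Boursier et al. (2025) find a plateau and a drop of comparable duration. Their limit theorem assumes a smooth loss and covers bounded intervals of slow time. Our transition crosses a ReLU kink at a slow time that diverges as $\lambda\to0$, and it is sudden even on a linear time axis.

The proof uses several known ideas. Small ReLU neurons rotate at a speed independent of their norm (Maennel et al., 2018). Orthogonal inputs make activation patterns tractable (Boursier et al., 2022). Weight decay confines the features of a linear head to the row space of the classifier (Jacot et al., 2025). Minimal norm can be certified by a dual vector (Pilanci & Ergen, 2020). We prove the forms that we need.

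## B Proof of Main Results

### B.1 Preliminaries

**Constants.** We fix $Q,N,P,\epsilon,\epsilon_1,\Lambda,t_0$ in this order, and then the radius $\varrho$ of $U$ and $\eta_0,\lambda_0$. Each is sufficiently large or small given the earlier ones. Implied constants never depend on $\eta$, $\lambda$ or $\tau$. Those in $O(\epsilon_1)$, $O(\Lambda^{-a})$ and $\Theta(\Lambda^{-a})$ depend only on choices made before $\epsilon_1$.

Take $N\ge4k+6$ large and $P\ge1000N^2/\delta$. With probability at least $1-\delta$, the set $S$ contains every base point and $|H|\ge N/4$. Fix such an $S$. There are finitely many, so the constants can be taken uniform. Put

$$\vartheta=\nu^2/(|H|\Lambda^2)\in[2/Q,\,8/Q].$$

**Updates.** Let $\kappa=\eta\lambda$. For any quantity $z$, write $z^+$ for its next value and $\dot z=(z^+-z)/\kappa$. Neuron $j$ has incoming weights $w_j$, outgoing weights $a_j$, active set $A_j$ and activations $h_{ji}=\sigma(\langle w_j,x_i\rangle)$. The rows of $W_3$ are $u_1,u_2$.

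Non-idle neurons are *live*, and timers and relays are *small*. A live neuron has the class $y$ of its final set, and $\bar y$ denotes the other class. Define

$$\begin{gathered}\alpha_i=\frac{1-f(x_i)_{y_i}}\lambda,\qquad\bar\alpha_i=-\frac{f(x_i)_{\bar y_i}}\lambda,\qquad \omega_j=\langle u_y,a_j\rangle,\qquad\bar\omega_j=\langle u_{\bar y},a_j\rangle,\\ \beta_j=\sum_i\alpha_ih_{ji},\qquad\bar\beta_j=\sum_i\bar\alpha_ih_{ji}.\end{gathered}$$

As long as every active set lies in its final set, idle neurons are multiplied by $1-\kappa$ at each step, and

$$\begin{gathered}\dot w_j=\sum_{i\in A_j}(\omega_j\alpha_i+\bar\omega_j\bar\alpha_i)x_i-w_j,\qquad\dot a_j=\beta_ju_y+\bar\beta_ju_{\bar y}-a_j,\\ \dot u_y=\sum_{j\text{ of class }y}\beta_ja_j+\sum_{j\text{ of class }\bar y}\bar\beta_ja_j-u_y.\end{gathered}\tag{3}$$

The *drift* of neuron $j$ on $x$ is $D_j(x)=\langle\dot w_j+w_j,x\rangle$. Since $\langle w_j^+,x\rangle=(1-\kappa)\langle w_j,x\rangle+\kappa D_j(x)$, a preactivation keeps its sign while its drift has that sign.

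Let $F=(h_{ji})$, with rows indexed by live neurons. Then $\bar\alpha=-F^\top\bar\omega/\lambda$. Assign *marker points* $(s,4),(s,6),\circ,\bullet$ to the main neurons, $(s,5)$ to $\mathsf T_s$, and $(s,2)$ to $\mathsf R_s$. On these columns $F$ is block triangular, and its three diagonal blocks are diagonal matrices. Hence, if $F$ is bounded and the main marker activations are bounded below,

$$\sigma_{\min}(F)\ge c\,h_{\mathsf T}h_{\mathsf R}.\tag{4}$$

Here $h_{\mathsf T}$ and $h_{\mathsf R}$ are the least marker activations of timers and relays, with $h_{\mathsf R}=1$ if $k=0$.

**Two reference networks.** For a set $B$ of points, let $\bar w_B$ be the shortest vector having inner product $1$ with each of them, and let $n_B=\|\bar w_B\|$. This extends the earlier definition. Fix orthonormal $\hat u_1,\hat u_2$. Given one set $B$ per main neuron, put $\phi_y=(\sum_{B\text{ of class }y}n_B)^{-1/3}$ and define parameters and coefficients $\alpha_i$ by

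$$u_y=\frac{\hat u_y}{\phi_y},\quad p_B=\sqrt{\phi_yn_B},\quad a_B=p_B\hat u_y,\quad w_B=p_B\frac{\bar w_B}{n_B},\quad\sum_{i\in B}\alpha_ix_i=\phi_y\frac{\bar w_B}{n_B}.$$

All other neurons are zero. Each main neuron then gives correct logit $1$ on its set, and $\sum_{B\text{ of class }y}p_B^2=\|u_y\|^2$. The right sides of (3) vanish for these $\alpha_i$, with $A_B=B$ and $\bar\alpha=0$.

Using the blocks gives $(\theta^\circ,\alpha^\circ)$, where we put $\alpha^\circ=0$ on $H$. Here $\phi_1=\phi_2=:\phi^\circ$ and $\alpha_i^\circ=\phi^\circ/(\gamma_in_B)$, which equals $\phi^\circ(\frac12+O(\epsilon))$ on clock points. Moreover,

$$(\omega^\circ_{\mathsf M})^2=(Q+1)(\omega^\circ_{\mathsf G})^2,\qquad(\omega^\circ_{\mathsf M})^2\gamma_\circ\alpha^\circ_\circ=1.\tag{5}$$

Let $v_j^\circ=\sum_{i\in A_j}\alpha_i^\circ x_i/\phi^\circ$. By (2), $\|v_j^\circ\|=\sqrt3/2$ for a waiting relay, and $\|v_j^\circ\|=1$ for every other live neuron, including fired relays. For a waiting $\mathsf R_s$ we also have $v_j^\circ\perp x_{s,1}$. Let $\mathcal O$ be the orbit of $\theta^\circ$ under orthogonal maps of $\mathbb R^{d_2}$.

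Replacing $\{\circ\}$ by $\{\circ\}\cup H$ gives $(\theta^*,\alpha^*)$. Write $\phi^*$ for its value of $\phi_1$. Direct substitution shows that

$$\bar w_{\{\circ\}\cup H}=\frac{x_\circ}{\gamma_\circ}+(1+Q)\frac{\sum_{i\in H}(x_i+Qx_\circ)}{|H|\,\|x_\star+Qx_\circ\|^2+\nu^2}.$$

Thus $\theta^*-\theta^\circ=O(1/\Lambda)$ and $\alpha^*-\alpha^\circ=O(\Lambda^{-2})$. On $H$, the coefficients $\alpha_i^*$ are positive and $\Theta(\Lambda^{-2})$. The displayed vector has inner product $\frac{1+Q}{1+\vartheta}-Q+O(\Lambda^{-2})<0$ with every unseen point. So near $\theta^*$, the memorizer is active on $H$ and inactive on unseen points.

**Lemma B.1 (Signs).** *Suppose $\|x_i\||\alpha_i-\alpha_i^\circ|\le\epsilon_1$ for all $i$. Let $A$ lie in the final set of a live neuron $j$ and contain the base points of its initial set. Then $\sum_{i\in A}\alpha_i\langle x_i,x\rangle\ge c>0$ for base points $x\in A$. The sum is at most $-c$ for base points outside the final set, and also for all noisy points if $j\ne\mathsf G,\mathsf M$.*

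*Proof.* For a base point $x$, the terms from $H$ are $O(1/\Lambda)$. The first claim follows from diagonal dominance.

For the second, $x$ has positive inner product with at most two clock points, and each such product is at most $\epsilon(1+\epsilon)$. It therefore suffices to find a base point of the initial set that is not adjacent to $x$, since this point contributes $-5\epsilon$. For a main neuron, take its marker. For $\mathsf T_s$, take $(s,5)$, or $(s,2)$ if $x=x_{s,6}$. For $\mathsf R_s$, take $(s,2)$, or $(s-1,1)$ if $x$ is $x_{s,3}$, $x_{s,4}$, $x_{s,5}$ or noisy. ∎

Let $\xi$ collect $u_1,u_2$ and the main neurons. Let $J$ be the Jacobian in $\xi$ of the correct training logits, with the main neurons' active sets frozen at their initial values. Its value $J^*$ at $\theta^*$ has full row rank, as the derivatives in $w_B$ show.

With the same frozen sets, let $\mathcal H$ be the Hessian in $\xi$ of $\frac12\|\xi\|^2-\sum_i\alpha_i^*f(x_i)_{y_i}$ at $\theta^*$. Let $\mathcal R$ be the tangent space at $\xi^*$ to the rotations of $u_y$ together with the $a_B$ of class $y$, taken separately for each class.

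**Lemma B.2 (Curvature).** *If $J^*v=0$, then $v^\top\mathcal Hv\ge\operatorname{dist}(v,\mathcal R)^2$.*

*Proof.* The classes decouple, so fix one. Write the components of $v$ as $zu^*+u'$, $z_Ba_B^*+a_B'$ and $\tilde z_Bw_B^*+w_B'$, where each primed vector is orthogonal to its starred partner. Summing the equations $J^*v=0$ over $B$ with weights $\alpha_i^*$ gives $z+z_B+\tilde z_B=0$. Expanding $\sum_B\phi_y\langle u,a_B\rangle\langle w_B,\bar w_B\rangle/n_B$ to second order then gives

$$v^\top\mathcal Hv=\sum_B\Big(2p_B^2(z^2+z_B^2+\tilde z_B^2)+\|w_B'\|^2+\|a_B'-\phi_yp_Bu'\|^2\Big).$$

This is at least the squared distance from $v$ to the element of $\mathcal R$ with components $u'$ and $\phi_yp_Bu'$. ∎

**Lemma B.3 (Small neurons).** *Let $\|\hat u\|=1$, $\|v\|\in[0.8,1.1]$ and $\dot{\hat u},\dot v=O(\varpi)$, with $\varpi$ small. Suppose $\zeta=(w,a)$ satisfies*

$$\dot\zeta=\big(\langle a,\hat u\rangle v,\ \langle w,v\rangle\hat u\big)-\zeta+O(\varpi\|\zeta\|).$$

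*Write $\zeta=\rho(E+\psi)$, where $E=(v/\|v\|,\hat u)/\sqrt2$ and $\psi\perp E$. If $\rho>0$ and $\|\psi\|\le1$, then*

$$\dot\rho/\rho=\|v\|-1+O(\varpi),\qquad\|\psi^+\|\le(1-\kappa/2)\|\psi\|+O(\kappa\varpi).$$

*Proof.* Without the error term, one step multiplies $E$ by $1-\kappa+\kappa\|v\|$, and it maps $E^\perp$ into itself with norm at most $1-\kappa$. The error term and the motion of $E$ each contribute $O(\kappa\varpi\rho)$. ∎

The step at which a relay fires is governed by its old $v$. We then redecompose with the new $v$. In both of our applications $\langle E_{\rm old},E_{\rm new}\rangle$ is arbitrarily close to $(2+\sqrt3)/4$. So if $\|\psi\|\le0.01$ before firing, then $\|\psi\|\le1/2$ afterwards, and $\rho$ is multiplied by a factor in $[0.9,1]$.

### B.2 Initialization and Fitting

The set $U$ is the open ball of radius $\varrho$ about a point $\theta^c$, which we define in three steps.

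First, set the timers and the waiting relays, respectively, to

$$\sqrt{\frac{4\phi^*}{3t_0}}\,\big(v_j^\circ,\hat u_1\big)\qquad\text{and}\qquad\sqrt{\frac{4\phi^*}{t_0^4}}\,\Big(\frac{v_j^\circ}{\|v_j^\circ\|}-\frac{x_{s,1}}{t_0},\ \hat u_1\Big).$$

Second, solve for $(\xi,\alpha')$ the system stating that $J^\top\alpha'=\xi$ and that all correct training logits equal $1$. Do this in the subspace where $u_y$ and the $a_B$ of class $y$ are parallel to $\hat u_y$. The remaining components of $J^\top\alpha'=\xi$ then hold automatically. This subspace is orthogonal to $\mathcal R$, so the linearization at $(\xi^*,\alpha^*)$ is nonsingular by Lemma B.2. The implicit function theorem gives a solution $(\xi^*,\alpha^*)+O(1/t_0)$.

Third, subtract $t_0^{-2}e_l$ from $w_{\mathsf G}$ for each unseen $l$. Give each idle neuron $a_j=\hat u_2/t_0$ and a $w_j$ of norm $1/t_0$ that is negative on $S$ and positive on the unseen points.

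At $\theta^c$, no preactivation on $\mathcal X$ vanishes, the active sets are the initial ones, and only idle neurons are active on unseen points. Apart from the case of $\mathsf G$ on noisy points, this follows from Lemma B.1, the properties of $\theta^*$ and the definitions above. For that case, (2) gives

$$\langle w_{\mathsf G},x_\star\rangle=\epsilon\,(h_{\mathsf G,(k,3)}-h_{\mathsf G,(k,1)}).$$

This is negative, because $\mathsf T_k$ helps to fit $(k,3)$ while $\mathsf G$ fits $(k,1)$ alone.

**Lemma B.4 (Fitting).** *Let $\tau_1=\lceil C\eta^{-1}\log(1/\lambda)\rceil$ with $C$ large. As $\varrho,\lambda\to0$, uniformly in $\eta\le\eta_0$ and $\theta(0)\in U$,*

$$\max_{\tau\le\tau_1}\|\theta(\tau)-\theta^c\|\to0,\qquad\bar\omega(\tau_1)/\lambda\to0,\qquad\alpha(\tau_1)\to\alpha'+O(t_0^{-2}).$$

*Proof.* By (4), $F$ has full row rank near $\theta^c$. There the unregularized loss is $\frac12\|R\|^2$ for the smooth map

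$$R(\theta)=\big((1-f(x_i)_{y_i})_i,\ -(FF^\top)^{1/2}\bar\omega\big),\qquad R(\theta^c)=0.$$

Let $\mathcal D$ be the Jacobian of $-R$. At $\theta^c$, each of its two groups of rows has full rank; for the second group, use $\partial\bar\omega_j/\partial a_j=u_{\bar y}$. Because $\hat u_1\perp\hat u_2$, the second group is orthogonal to the first group and to $\theta^c$.

Put $\varphi(\theta)=(\mathcal D\mathcal D^\top)^{-1}\mathcal D\theta$ and $\tilde R=R-\lambda\varphi$. From $\theta^+=\theta+\eta(\mathcal D^\top R-\lambda\theta)$ we get

$$\tilde R^+=(I-\eta\mathcal D\mathcal D^\top)\tilde R+O\big(\eta(\|\tilde R\|+\lambda)^2\big).$$

Thus $\|\tilde R^+\|\le(1-c\eta)\|\tilde R\|+O(\eta\lambda^2)$ near $\theta^c$. The path up to $\tau_1$ has length $O(\varrho+\lambda\log(1/\lambda))$, so it stays near $\theta^c$, and $\tilde R(\tau_1)=O(\lambda^2)$. Hence $R(\tau_1)/\lambda\to\varphi(\theta^c)$.

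The second component of $\varphi(\theta^c)$ is zero by the orthogonality above. For the first component, consider $\theta^c-\mathcal D^\top(\alpha',0)$. It is $O(t_0^{-2})$ on $\xi$ and on the relays, and $O(t_0^{-3/2})$ on the timers. In the first group of rows, the timer columns are $O(t_0^{-1/2})$ and the idle columns vanish. So the first component is $\alpha'+O(t_0^{-2})$. ∎

### B.3 Neural Collapse

Call a step *regular* if

$$\operatorname{dist}(\theta,\mathcal O)\le\epsilon_1\qquad\text{and}\qquad\|x_i\||\alpha_i-\alpha_i^\circ|\le\epsilon_1\quad\text{for all }i\in S.$$

Sections B.4 and B.5 show that every step from $\tau_1$ on is regular.

**Lemma B.5.** *Suppose all steps in $[\tau_1,\tau)$ are regular. Then the following hold throughout $[\tau_1,\tau]$.*

*(a) The only preactivations on $\mathcal X$ that can change sign are those of $\mathsf G$ and $\mathsf M$ on noisy points and that of $\mathsf R_s$ on $x_{s,1}$. A fired relay stays fired.*

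*(b) $\|\bar\alpha\|\le t^{-2}$.*

*(c) Every $a_j$ lies within $O(e^{-(t-t_0)/2})$ of $\operatorname{span}(u_1,u_2)$.*

*Proof.* We induct on the step. At a regular step satisfying (a) and (b), equation (3) gives $\dot\theta=O(\epsilon_1)$.

*(a)* Apply Lemma B.3 with $v=v_j^\circ$, $\hat u=u_1/\|u_1\|$ and $\varpi=\epsilon_1$. It maintains $\|\psi_j\|\le0.01$ for timers and waiting relays, and $\|\psi_j\|\le1/2$ for fired relays. Hence $\langle a_j,\hat u\rangle\ge\rho_j/5$, and $\omega_j\ge c\|a_j\|>0$ for all live neurons. By (b), the drifts have the signs given in Lemma B.1. This proves (a) at the next step.

Lemma B.3 also gives $\rho_j\ge ce^{-0.01(t-t_0)}$ for timers and $\rho_j\ge ce^{-0.14(t-t_0)}$ for relays, since $1-\sqrt3/2<0.14$. The drift on a marker is at least $c\rho_j$, so the marker activations obey bounds of the same form. By (4),

$$FF^\top\succeq c\,e^{-0.3(t-t_0)}I,\tag{6}$$

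where $c$ may depend on $t_0$.

*(b)* Let $\mathbf A$ have the live $a_j$ of class 1 as its columns, and let $\beta$ list their $\beta_j$. The inner products between the two classes are

$$\bar\omega=(\mathbf A^\top u_2,\ \langle u_1,a_\bullet\rangle),\qquad\pi=(\mathbf A^\top a_\bullet,\ \langle u_1,u_2\rangle).$$

With $\bar\beta=-FF^\top\bar\omega/\lambda$, equation (3) and the product rule give

$$\dot{\bar\omega}=\Xi\pi-2\bar\omega+M_1\bar\beta,\qquad\dot\pi=\Xi\bar\omega-2\pi+M_2\bar\beta,$$

where

$$\Xi=\begin{pmatrix}\beta_\bullet I&\beta\\\beta^\top&\beta_\bullet\end{pmatrix},\quad M_1=\begin{pmatrix}\|u_2\|^2I+\mathbf A^\top\mathbf A&0\\0&\|u_1\|^2+\|a_\bullet\|^2\end{pmatrix},\quad M_2=\begin{pmatrix}\omega_\bullet I&\mathbf A^\top u_1\\u_1^\top\mathbf A&\omega_\bullet\end{pmatrix}.$$

The discrete product rule adds a correction $O(\kappa)(\|\bar\omega\|+\|\pi\|+\|\bar\beta\|)$. For small $\eta_0$, this is at most $\epsilon_1(\|\bar\omega\|+\|\pi\|)$.

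On $\mathcal O$ we have $\beta_\bullet=\|\beta\|=1$, $\mathbf A=u_1\beta^\top$, $a_\bullet=u_2$ and $\|u_1\|=\|u_2\|$. There the three matrices act as scalars on $(\beta,1)$, on $(\beta,-1)$, and on the orthogonal complement of these two vectors. The scalars are $2,0,1$ for $\Xi=\Xi^\circ$, and $1,0,1$ for $M_2M_1^{-1}$.

Using the current matrices, put $\mathsf y=M_1^{-1/2}\bar\omega$ and $\mathsf z=\pi-M_2M_1^{-1}\bar\omega$. The term $\bar\beta$ cancels from $\dot{\mathsf z}$. Since $\dot M_1,\dot M_2=O(\epsilon_1)$, we obtain, up to errors $O(\epsilon_1)(\|\mathsf y\|+\|\mathsf z\|)$,

$$\dot{\mathsf z}=-(2I+\Xi^\circ)\mathsf z,\qquad\dot{\mathsf y}=-\Big(2I-\Xi^\circ+\tfrac1\lambda M_1^{1/2}FF^\top M_1^{1/2}\Big)\mathsf y+M_1^{-1/2}\Xi^\circ\mathsf z.$$

The matrix $FF^\top$ is block diagonal, with $\bullet$ entry bounded below, and the upper left block of $2I-\Xi^\circ$ is $I$. With (6), this shows that for small $\lambda$ the symmetric matrix in the large parentheses is at least $(0.9+\ell/\lambda)I$, where $\ell=\ell_0e^{-0.3(t-t_0)}$ and $\ell_0>0$. For small $\eta$ it is at most $I/\kappa$. Therefore, for a $C_0$ independent of $\epsilon_1$,

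$$\|\mathsf y^+\|\le\big(1-\kappa(0.8+\ell/\lambda)\big)\|\mathsf y\|+\kappa C_0\|\mathsf z\|,\qquad\|\mathsf z^+\|\le(1-1.9\kappa)\|\mathsf z\|+\kappa C_0\epsilon_1\|\mathsf y\|.$$

These inequalities preserve the bounds

$$\|\mathsf z\|\le\iota e^{-(t-t_0)/2},\qquad\|\mathsf y\|\le C_0\iota e^{-(t-t_0)/2}\min\{4,\lambda/\ell\}.$$

By Lemma B.4, the bounds hold at $\tau_1$ for any prescribed $\iota>0$ once $\varrho$ and $\lambda_0$ are small. Thus $\|\bar\alpha\|\le C\iota e^{-0.2(t-t_0)}$, which is at most $t^{-2}$ for small $\iota$.

*(c)* By (3), each step multiplies the matrix $[u_1,u_2,a_1,\dots,a_N]$ on the right by $(1-\kappa)I+\kappa\mathcal B$, where $\mathcal B$ is symmetric. The nonzero eigenvalues of $\mathcal B$ are plus and minus the two singular values of the $2\times N$ matrix formed by the $\beta_j$ and $\bar\beta_j$. Both singular values are $1+O(\epsilon_1)$.

The norm of the third exterior power is therefore multiplied by at most $(1-\kappa)(1+O(\kappa\epsilon_1))^2\le e^{-\kappa/2}$. The distance in (c) equals $\|u_1\wedge u_2\wedge a_j\|/\|u_1\wedge u_2\|$, and the denominator is bounded below. ∎

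### B.4 The Plateau: Proof of Proposition 4.1

In Steps 1–3, implied constants may depend on $\Lambda$ but not on $t_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $t_0\to\infty$, with $\varrho,\eta_0,\lambda_0$ chosen afterwards.

Use the current values $\phi=1/\|u_1\|$, $\hat u=\phi u_1$ and $p_j=\langle a_j,\hat u\rangle$. For a clock point $i$ in block $B$, and for a small neuron $j$, set

$$b_i=\frac{h_{Bi}}{\gamma_ip_B},\qquad q_i=\gamma_ib_i^2,\qquad v_j=\sum_{i\in A_j}b_ix_i.$$

Decompose $\zeta_j=(w_j,a_j)$ as in Lemma B.3, now with $v=v_j$, and define its mass $m_j=\rho_j^2/(8\phi^*)$. Write $\chi_s$ and $r_s$ for the masses of $\mathsf T_s$ and $\mathsf R_s$. Finally, let $V=J^\top\alpha-\xi$.

We prove the following by induction for $\tau_1\le\tau<T$, where at this stage $T$ might be infinite.

**(P1)** $\|\xi-\xi^*\|\le t_0^{-1/3}$ and $\|V\|\le t^{-3/2}$.

**(P2)** $0.32\le t\chi_s\le0.35$ and $tr_s\le0.52$. A waiting relay has $r_s\le t^{-3}$. Every small neuron has $\rho_j>0$, $\|\psi_j\|\le1/2$ and $m_j\|\psi_j\|\le t^{-7/4}$.

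At $\tau_1$ both hold by Lemma B.4, with $V=O(t_0^{-2})$ and $\psi_j=O(1/t_0)$.

Together they imply $\theta=\theta^*+o(1)$. Since $J^*$ has full row rank, they also imply $\alpha=\alpha^*+o(1)$. So the step is regular, Lemma B.5 applies, and $\dot\xi=V+O(t^{-2})$. The memorizer keeps its signs because $\theta$ is close to $\theta^*$.

**Step 1: residuals in terms of masses.** The $w_B$ and $a_B$ components of $V$ give

$$b_i=\alpha_i/\phi+O(t^{-3/2}),\qquad\sum_{i\in B}q_i=1+O(t^{-3/2}).\tag{7}$$

Also $\dot b_i,\dot{\hat u}=O(t^{-3/2})$, because both are smooth functions of $\xi$. Hence Lemma B.3 applies with $\varpi=t^{-3/2}$.

Write $\approx$ for equality up to $(C'\epsilon+o(1))/t$, where $C'$ is an absolute constant. Let $\mu_i$ be the total mass of the small neurons active on $i$. The definition of $\alpha_i$ reads

$$\phi(1-\lambda\alpha_i)=p_Bh_{Bi}+\sum_{j\text{ small}}p_jh_{ji}.$$

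By (2) and (P2), an active small neuron has $p_jh_{ji}/\phi^*\approx4m_j\gamma_ib_i$. Therefore

$$\gamma_ib_i\approx\frac{\phi}{p_B^2+\lambda\phi^2/\gamma_i+4\phi^*\mu_i}.\tag{8}$$

Here $\phi=\phi^*+o(1)$, $p_B^2=\phi^*n_B+o(1)$ and $b_i=\frac12+O(\epsilon)+o(1)$. For two points of equal norm in one block, the terms in $\lambda$ are identical, so

$$q_i-q_{i'}\approx-\frac4{n_B^2}(\mu_i-\mu_{i'}).$$

The error here has no term of order $\lambda$. This matters because $1/t$ will become far smaller than $\lambda$.

The factor $4/n_B^2$ is $1+O(\epsilon)$ on $B_s$ and $4$ on $B'_s$. Omitting nonexistent relays,

$$(\mu_{s,1},\dots,\mu_{s,6})\approx(r_s+r_{s+1},\ r_s+\chi_s,\ r_{s+1}+\chi_s,\ 0,\ \chi_s,\ 0).$$

Combining these relations with (7) gives

$$q_{s,1}+q_{s,3}\approx\tfrac12-r_{s+1},\quad q_{s,2}+q_{s,3}\approx\tfrac12-\chi_s,\quad q_{s,5}\approx\tfrac12-2\chi_s,\quad q_{s,1}+q_{s,2}\approx\tfrac12-r_s\ \ (s\ge1).$$

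The first two use only the pairs $\{1,2\}$ and $\{3,4\}$, so they hold for $s=0$ as well.

Put $\Delta_s=\gamma_{s,3}b_{s,3}-b_{s,1}$. By (8),

$$\Delta_s\approx r_s-\chi_s\qquad(0\le s\le k),\tag{9}$$

where from now on

$$r_0:=\frac\phi{p_{B_0}^2+\lambda\phi^2/(1+\epsilon)}-\frac\phi{p_{B_0}^2+\lambda\phi^2}=\Theta(\lambda).$$

The points of a timer are orthogonal, so $\|v_{\mathsf T_s}\|^2\approx1-3\chi_s$. For a fired relay, the cross terms add up to $2\epsilon(b_{s,1}-b_{s,2})\Delta_{s-1}\approx0$, so $\|v_{\mathsf R_s}\|^2\approx1-2r_s$. For small $\epsilon$, Lemma B.3 yields

$$\frac{\dot\chi_s}{\chi_s}=-3\chi_s\pm\frac{0.01}t,\qquad\frac{\dot r_s}{r_s}=-2r_s\pm\frac{0.01}t\ \ \text{(fired)},\qquad\frac{\dot r_s}{r_s}\in[-0.28,-0.25]\ \ \text{(waiting)}.\tag{10}$$

**Step 2: (P2) persists.** By (10), the relative growth rate of $t\chi_s$ is $(1-3t\chi_s\pm0.02)/t$. For a fired relay, that of $tr_s$ is $(1-2tr_s\pm0.02)/t$. These rates point strictly inward near the endpoints $0.32$, $0.35$ and $0.52$, and single steps are small. Waiting relays decay faster than $t^{-3}$. So the mass bounds persist.

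Lemma B.3 gives $\psi_j=O(1/t)$ for timers and waiting relays. After firing at time $t_s$, a relay satisfies

$$\|\psi_j\|\le\min\{\tfrac12,\ e^{-(t-t_s)/2}+O(1/t)\},\qquad r_s\le\min\{1/t,\ t_s^{-3}(t/t_s)^{0.02}\}.$$

In all cases $m_j\|\psi_j\|=O(t^{-2})\le t^{-7/4}$.

We also record that

$$\|\zeta_j\|\|\dot\zeta_j\|=O\Big(m_j\big(\big|\|v_j\|-1\big|+\|\psi_j\|+t^{-3/2}\big)\Big)=O(t^{-7/4}).\tag{11}$$

**Step 3: (P1) persists.** Since $\sigma$ is Lipschitz, (11) bounds the speed of the small neurons' contribution to $g$, even at a firing step. Hence

$$\alpha^+-\alpha=-\eta\big(JV+O(t^{-7/4})\big).$$

Substituting this into $V^+=V+J^\top(\alpha^+-\alpha)+(J^+-J)^\top\alpha^+-\kappa\dot\xi$ gives

$$V^+=V-\eta J^\top\big(JV+O(t^{-7/4})\big)-\kappa(\mathcal H+o(1))V+O(\kappa t^{-7/4}).$$

Split $V=V_\parallel+V_\perp$ orthogonally, with $V_\parallel\in\ker J$. The projection onto $\ker J$ annihilates the term in $\eta$, and it changes by $O(\kappa t^{-3/2})$ per step.

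The correct logits and the norm are invariant under rotating $u_y$ together with all $a_j$ of class $y$. Differentiating this invariance and using (11) shows that the component of $V$ in $\mathcal R$ is $O(t^{-7/4})+o(1)\|V\|$. Lemma B.2 then gives

$$V_\parallel^\top\mathcal HV_\parallel\ge0.9\|V_\parallel\|^2-C\|V_\parallel\|\big(\|V_\perp\|+t^{-7/4}\big).$$

Consequently, for some $C_1\ge1$,

$$\begin{aligned}\|V_\parallel^+\|&\le(1-\kappa/2)\|V_\parallel\|+C_1\kappa\big(\|V_\perp\|+t^{-7/4}\big),\\ \|V_\perp^+\|&\le(1-c\eta)\|V_\perp\|+C_1\eta\big(t^{-7/4}+\lambda t^{-3/2}\big).\end{aligned}$$

For large $t_0$ and small $\lambda$, these preserve $\|V_\parallel\|\le t^{-3/2}/2$ and $\|V_\perp\|\le t^{-3/2}/(10C_1)$, both of which hold at $\tau_1$. The total motion of $\xi$ is at most $\sum2\kappa t^{-3/2}=O(t_0^{-1/2})$. This closes the induction.

**Step 4: firing times.** Write $\mathsf R_{k+1}$ for $\mathsf G$. While $j=\mathsf R_s$ waits, (2), (7) and (9) show that its drift on any point it is to acquire is

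$$\epsilon p_j\big(\Delta_{s-1}+O(t^{-3/2})\big)=\epsilon p_j\big(r_{s-1}-\chi_{s-1}\pm0.01/t\big).$$

While $tr_{s-1}\le0.3$, this is negative and $\mathsf R_s$ cannot fire. In particular, no neuron in the chain fires before its predecessor.

Suppose instead that $tr_{s-1}\ge0.45$ from a time $t'$ on. Let $z$ be the relevant preactivation, divided by $\rho_j$ if $s\le k$. Then $z$ is bounded, and $z^+\ge(1-0.8\kappa)z+c\kappa/t$ while $z\le0$. If the neuron were still waiting at $2t'$, we would have $z\ge-Ce^{-0.8t'}+c'/t'>0$, a contradiction. So it fires by $2t'$.

Since $r_0=\Theta(\lambda)$, these two facts give $t_1=\Theta(1/\lambda)$. For $1\le s\le k$, the waiting rate in (10) gives $t_sr_s(t_s)=e^{-\Theta(t_s)}$. After $t_s$, the quantity $\log(tr_s)$ grows at a rate between $0.05/t$ and $1.02/t$ whenever $tr_s\le0.46$. So $tr_s$ passes both $0.3$ and $0.45$ at times $t$ with $\log(t/t_s)=\Theta(t_s)$, and it then stays above $0.45$. Hence $\log t_{s+1}=\Theta(t_s)$. ∎

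### B.5 The Transition: Proof of Proposition 4.2

**Step 1: $\mathsf G$ acquires all of $H$.** Up to step $T$, each coordinate $\langle w_{\mathsf G},e_l\rangle$ is simply multiplied by $1-\kappa$. So at step $T$ the preactivations of $\mathsf G$ on $H$ differ by $O(e^{-c/\lambda})$, and one of them is positive.

At step $T-1$ we have $(\theta,\alpha)=(\theta^*,\alpha^*)+o(1)$. A regular step changes $\theta$ by $O(\kappa)$, and hence changes $\alpha$ by $O(\eta)$, because the outputs are locally Lipschitz. Put $T'=T+\lceil c_1/\eta\rceil$, with $c_1>0$ small depending on $\Lambda$. By induction, throughout $[T,T']$,

$$\theta=\theta^*+o(1),\qquad|\alpha_i-\alpha_i^*|\le\Lambda^{-3},$$

so these steps are regular.

In this window $\alpha_i=\Theta(\Lambda^{-2})$ on $H$, and inner products within $H$ are at least $\Lambda^2$. The clock points contribute $O(\Lambda^{-3})$ to the drift of $\mathsf G$ on $H$, since $\gamma_{k,3}\alpha^*_{k,3}=\alpha^*_{k,1}$. One active point therefore makes the drift at least $c>0$ on all of $H$.

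Active points stay active, and any point that remained inactive would gain $cc_1\lambda\gg e^{-c/\lambda}$ by step $T'$. Thus at $T'$ every live neuron has its final set.

For $i\in H$, define

$$\Sigma_i=(\omega^\circ_{\mathsf G})^2\sum_{i'\in H}\alpha_{i'}\langle x_{i'},x_i\rangle,\qquad\Sigma_\infty=\frac{Q+1}{Q+2}.$$

Stationarity of $\theta^*$ and (5) give $\Sigma_i(T')=1+O(1/\Lambda)$. We now prove by induction that, for all $\tau\ge T'$, the step is regular, the active sets are final, and $\Sigma_\infty-\sqrt{\epsilon_1}\le\Sigma_i\le2$.

**Step 2: the active sets persist.** By (2), (3) and (5), for $i\in H$,

$$\omega_{\mathsf G}D_{\mathsf G}(x_i)=\Sigma_i+O(\epsilon_1),\qquad\omega_{\mathsf M}D_{\mathsf M}(x_i)=(Q+1)\Sigma_i-Q+O(\epsilon_1).\tag{12}$$

Both are positive, because $(Q+1)\Sigma_\infty-Q=1/(Q+2)$. With Lemma B.5(a), this shows that the active sets are unchanged at the next step.

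We have $\omega_{\mathsf G}h_{\mathsf Gi}+\omega_{\mathsf M}h_{\mathsf Mi}=1-\lambda\alpha_i$, so both activations are bounded independently of $\Lambda$. Adding the two equations in (12) and using $\dot\omega_j=O(\epsilon_1)$ gives

$$\alpha_i^+=\alpha_i-\eta(Q+2)\big(\Sigma_i-\Sigma_\infty+O(\epsilon_1)\big).$$

The Gram matrix of $H$ is $\|x_\star\|^2\mathbf 1\mathbf 1^\top+\nu^2I$. On each of its two eigenspaces, for small $\eta$, the update replaces $\Sigma-\Sigma_\infty\mathbf 1$ by a fixed convex combination of itself and an $O(\epsilon_1)$ term. Hence, for some $a\in[0,1-c\eta]$,

$$\Sigma_i(\tau)=\Sigma_\infty+(1-\Sigma_\infty)a^{\tau-T'}+O(\epsilon_1).\tag{13}$$

This propagates the bounds on $\Sigma$.

**Step 3: regularity persists.** The gradients at this step and the next are those of the polynomial loss obtained by freezing the final sets. Along the segment between the two iterates, the residual at $x_i$ has norm at most $\lambda/\|x_i\|$, and the second derivatives of $f(x_i)$ are $O(\|x_i\|)$. So the Hessian lies between $-C_2\lambda I$ and $I/\eta$, with $C_2$ independent of $\Lambda$. Therefore

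$$\|\dot\theta^+\|\le(1+C_2\kappa)\|\dot\theta\|,\qquad\widehat{\mathcal L}_\lambda^+/\lambda\le\widehat{\mathcal L}_\lambda/\lambda-\tfrac\kappa2\|\dot\theta\|^2.$$

It follows that $\|\dot\theta\|^2+6C_2\widehat{\mathcal L}_\lambda/\lambda$ does not increase. Comparing with its value at $T'$ gives, at the next step,

$$\|\dot\theta\|^2+6C_2\widehat{\mathcal L}_\lambda/\lambda\le3C_2\|\theta^\circ\|^2+O(1/\Lambda).\tag{14}$$

Now consider any network whose preactivations on the base points have the final signs, with zeros allowed. Let $\theta_y$ consist of $u_y$ and the live neurons of class $y$. All $v_j^\circ$ are now unit vectors, so the Cauchy–Schwarz and AM–GM inequalities give

$$\sum_{i\text{ base, class }y}\frac{\alpha_i^\circ}{\phi^\circ}f(x_i)_y=\sum_{j\text{ of class }y}\omega_j\langle w_j,v_j^\circ\rangle\le\|u_y\|\sum_{j\text{ of class }y}\|a_j\|\|w_j\|\le\Big(\frac{\|\theta_y\|^2}3\Big)^{3/2}.\tag{15}$$

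Equality holds at $\theta^\circ$. Thus any such network that interpolates the base points has norm at least $\|\theta^\circ\|$.

If its norm equals $\|\theta^\circ\|$, then the idle neurons vanish, $\|u_y\|=1/\phi^\circ$, and each live neuron is a nonnegative multiple of $(v_j^\circ,u_y/\|u_y\|)$. Interpolation at the main markers fixes the sizes of the main neurons. Interpolation at the points $(s,2)$ then forces the small neurons to vanish. The zero wrong logits force $u_1\perp u_2$. So the set of minimizers is exactly $\mathcal O$.

By (14), the residuals are $O(\sqrt\lambda)$ and $\|\theta\|^2\le\|\theta^\circ\|^2+O(1/\Lambda)$. The minimization problem just solved does not involve $\Lambda$. By compactness, $\operatorname{dist}(\theta,\mathcal O)$ is therefore arbitrarily small once $\Lambda$ is large and $\lambda_0$ is small.

Inequality (15) also gives $\|\theta\|^2\ge\|\theta^\circ\|^2-O(\sqrt\lambda)$, so (14) gives $\|\dot\theta\|^2=O(1/\Lambda)$. The vectors $x_i/\|x_i\|$ are linearly independent uniformly in large $\Lambda$. Hence the equations (3) for the main $\dot w_B$, together with Lemma B.5(b), make $\|x_i\||\alpha_i-\alpha_i^\circ|$ arbitrarily small as well. The next step is regular, which closes the induction.

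**Step 4: unseen points.** On an unseen point, (12) holds with $\Sigma_i$ replaced by $\bar\Sigma/(1+\vartheta)$, where $\bar\Sigma$ is the mean of the $\Sigma_i$. By (13), $\bar\Sigma\le1+O(\epsilon_1)$. Since $Q\vartheta\ge2$, the drift of $\mathsf M$ is negative, and $\mathsf M$ stays inactive there. The contribution of the idle neurons is $O(e^{-2\kappa T})$.

By (13), for $\tau\ge T+C/\kappa$, the neuron $\mathsf G$ produces the correct logit $\Sigma_\infty/(1+\vartheta)+O(\epsilon_1)$ and a wrong logit $O(\epsilon_1)$. We have $1-9/Q\le\Sigma_\infty/(1+\vartheta)\le1$, and the training points are fitted to within $O(\lambda)$. This proves the proposition. ∎

### B.6 Proof of Theorems 3.1 and 3.3

We have $\eta\lambda T=t_{k+1}-t_0+\kappa\tau_1$. Iterating Proposition 4.1 gives the stated bounds on $T$.

**Fitting and collapse.** Every step from $\tau_1$ on is regular. So the training residuals are $O(\lambda)$, and $\widehat{\mathcal L}_\lambda=O(\lambda)$. By Lemma B.5(c),

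$$g(x)=W_3^\dagger f(x)+O(e^{-\kappa\tau/2})\qquad(x\in\mathcal X),\tag{16}$$

where the pseudoinverse $W_3^\dagger$ has both singular values equal to $\phi^\circ+O(\epsilon_1)$. Thus $g(x_i)=W_3^\dagger\mathbf y_i+O(\lambda+e^{-\kappa\tau/2})$ and $B_g\ge0.9\phi^\circ$. This gives the bound on RNC1.

**Before $T$.** For all $\tau<T$ we have $\theta=\theta^*+o(1)$, and no live neuron is active on an unseen point. For $\mathsf G$, this holds because its noise coordinates only decay and start lower on unseen points than on $H$.

The idle neurons are active on unseen points, and their outgoing weights point within $o(1)$ of $\hat u_2$. So every unseen point is strictly assigned to class 2. These points have total probability $\frac12(1-|H|/P)\ge\frac12-\delta$.

Up to errors $O(1/\Lambda)+o(1)$, the map $\tilde g$ equals $\hat u_1$ on the training points of class 1 and $0$ on unseen points. Class 1 has probability $3/4$, and the unseen points make up a fraction of it within $0.001$ of $2/3$. Hence $\mathrm{Var}$ is within $0.01$ of $\frac34\cdot\frac29=\frac16$, and so exceeds $1/7$.

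Given $Y=1$, thresholding $\langle Z,\hat u_1\rangle/B_g$ at $1/2$ decides whether $X$ is unseen. For $\varsigma\le1/10$, its error probability is below $10^{-4}$. Let $h_2$ be the binary entropy. The data processing inequality and Fano's inequality give

$$I(Z;X\mid Y)\ge\tfrac34\big(h_2(2/3)-h_2(10^{-4})\big)\ge0.45.$$

**After the transition.** For large $Q$, Proposition 4.2 gives $\mathrm{err}=0$. Together with (16), it gives $\mathrm{Var}\le(13/Q)^2\le\delta$. Inequality (1) then gives $I(Z;X\mid Y)\le\delta/(2\varsigma^2)$. ∎
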